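# A Local Lemma for Cardinality Constraints by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous local search attacks a Boolean formula by running gradient descent on a relaxation over the solid cube. It performs well on long cardinality constraints. Its usual objective, however, has spurious local minima and degenerate saddle points, so convergence says little about finding a solution.

We construct an objective that removes both obstacles for a large worst-case class of formulas. Suppose that each clause is a cardinality constraint on $k$ literals, with $k$ at least polylogarithmic in the formula size, and that a random assignment violates it with probability at most a small $p$. If each variable occurs in at most $c_0k/(p\ln^2(1/p))$ clauses, then the formula is satisfiable, and noisy gradient descent finds a solution in polynomially many steps. This exceeds the Lovász Local Lemma by a factor of order $k^2/\ln^2(1/p)$, and it is optimal up to $O(\ln^2(1/p))$. The same framework gives the optimal leading constant $\sqrt2$ in Spencer's discrepancy bound $O(\sqrt{n\ln(m/n)})$ as $m/n\to\infty$.

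## 1 Introduction

Cardinality constraints occur throughout discrete optimization, and encoding them in CNF can hide their structure. FourierSAT, due to Kyrillidis, Shrivastava, Vardi and Zhang [1], handles them directly. It replaces each clause by its multilinear Fourier expansion and minimizes the sum over $[-1,1]^n$. The approach now has parallel implementations [2]. A related gradient method solves random majority constraints in experiments [3].

The theory is less developed. The guarantee in [1] is convergence to an approximate critical point. Its authors note that the strict saddle property fails, and they propose studying dynamic weights, alternative objectives and noisy first-order methods. Karalias et al. [4] prove global convergence when the gradient keeps moving selected coordinates toward a fixed solution. We ask how many arbitrary cardinality constraints a gradient method can be guaranteed to satisfy.

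There are several benchmarks for this question. Consider $m$ clauses on $n$ variables, each of length $k$ and violation probability $p$, with each variable in at most $D$ clauses. The Lovász Local Lemma [5, 6] allows $D$ of order $1/(pk)$, which is tight for CNF [7]. Discrepancy theory exploits the linearity of cardinality constraints. Spencer's theorem [8], made algorithmic in [9, 10, 11, 12], applies when $k=n$, but any loss in its constant becomes a loss in the exponent of $1/p$. The discrepancy bound $O(\sqrt D)$, proved by Bansal and Jiang [14] for $D\ge\log^2 n$, also applies to sparse formulas, but it gains only logarithmically as $p$ decreases.

| Method | Order of the number $D$ of occurrences allowed |
|---|---|
| Randomized rounding | $1/p$ clauses in the whole formula |
| Lovász Local Lemma | $1/(pk)$ |
| Discrepancy bound $O(\sqrt D)$ | $k\ln(1/p)$ |
| Spencer's theorem ($k=n$) | $kp^{-a}$ for a constant $a<1$ |
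| **This paper** | $k/(p\ln^2(1/p))$ |
| **This paper** ($k=n$) | $k/(p\ln(1/p))$ |
| Unsatisfiable formulas exist at | $k/p$ |

**Contributions.** We give one explicit function $\Psi$ on the cube with a direction of negative curvature at every fractional point below its starting level (Theorem 1). Every local minimum below that level is therefore a satisfying assignment. Real coefficients, unequal slacks and any fractional starting point are allowed.

This yields the two new rows of the table (Theorem 2) and the asymptotically sharp form of Spencer's theorem (Theorem 3). To our knowledge both are new even as existence statements. Perturbed gradient descent finds the solutions (Theorem 4).

For $k=n$, our bound has the order that Li, Schramm and Zhou [15] obtained for *independent Gaussian* constraints, where they also proved a nearly matching overlap-gap barrier. We reach that order on every instance.

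Several ingredients come from discrepancy theory. Moving orthogonally to tight constraints is the method of [10]. Choosing directions from the Hessian of a potential appears in [11, 12], and barriers that depend on the remaining variance appear in [13]. Bansal and Jiang [14] control the dangerous rows in each column through spectral conditions on the walk, and our treatment of cross terms is a deterministic version of that idea. Potentials solving the heat equation are familiar from boosting [16]. The new ingredient is a variance schedule that loses only a constant factor in the Gaussian tail, built into a single time-independent objective.

## 2 Notations and Preliminaries

### 2.1 Formulas and Clauses

A formula is a conjunction of $m$ clauses $\langle a_c,x\rangle\le b_c$ over $x\in\{\pm1\}^n$, with $n\ge2$. A cardinality constraint on $k$ literals has $a_c\in\{0,\pm1\}^n$ with $k$ nonzero entries. Real vectors $a_c$ give pseudo-Boolean constraints.

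We write $N$ for a standard Gaussian, $\varphi$ for its density and $\bar\Phi$ for its upper tail. Put
$$h(z)=\mathbb E\,(N-z)_+^2 .$$
This function is decreasing, and $h(z)\le z^{-3}e^{-z^2/2}$ for $z>0$.

### 2.2 The Multilinear Objective

Up to an affine change, the objective of [1] is the expected number $F(x)$ of violated clauses after rounding the coordinates independently with means $x_i$. It has traps even on very lightly constrained formulas.

**Example 1.** Take clauses $\langle a_c,x\rangle\le b$ with $a_c\in\{\pm1\}^n$, $0<b<n/3$ and $b\equiv n\pmod 2$. Let $p$ be their violation probability. Let $a_1=\mathbf 1$. Choose $a_2,a_3,a_4$ with coordinate sum $b$, so that their negative entries cover all coordinates. Repeat $a_2$ until $m>1/p$.

The vertex $\mathbf 1$ violates one clause, and each neighbor violates at least two. By multilinearity, $\mathbf 1$ is a strict local minimum of $F$ on the cube, and $F(\mathbf 1)<F(0)$.

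### 2.3 Admissible Formulas

Fix $x^0\in[-1,1]^n$ and $0<\varepsilon\le1/10$. Let $\lambda_c=b_c-\langle a_c,x^0\rangle$. We work in either of two settings:

- **General:** $r_{ci}=a_{ci}^2$ and $\nu=3$.
- **Dense:** $r_{ci}=1/n$ and $\nu=2$. This requires $a_{ci}^2\le1/n$ for all $c,i$.

A clause is *narrow* if $\sum_i r_{ci}(1-(x_i^0)^2)>1$. The dense setting has no narrow clauses. Throughout, $\kappa>0$ is a sufficiently small absolute constant.

**Definition 1 (Admissible).** A formula is admissible if:

- **(A1)** $\lambda_c\ge26$ for all $c$, with equality for narrow clauses.
- **(A2)** $\sqrt{r_{ci}}\le\delta:=\kappa\varepsilon^6/\ln^2(mn)$ for all $c,i$.
- **(A3)** For every variable $i$,
$$\sum_c r_{ci}\,\lambda_c^{-3}\exp\Big(-\frac{\lambda_c^2}{2+10\varepsilon}\Big)\le\kappa\varepsilon^\nu .$$

In the general setting, any clause with positive slack can be rescaled to meet (A1). Condition (A2) says that each variable has small influence on each clause. Condition (A3) is the local counting condition.

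Let $\delta_c=\max_i\sqrt{r_{ci}}$. A clause with $\delta_c<1/n$ or $\lambda_c>2n$ holds on the whole cube. We delete such clauses, keep $m$ as an upper bound on the number of clauses, and assume that some clause remains. Thus
$$1/n\le\delta_c\le\delta\le\varepsilon,\qquad \lambda_c\le2n. \tag{1}$$

## 3 A Reduction to a Strict-Saddle Problem

In this section we define the objective and describe its landscape. The calculus behind Lemma 1 is in the Appendix.

### 3.1 The Objective Function

Suppose that a clause has slack $d$, and that rounding adds noise of variance $v$. In the Gaussian approximation, its expected squared violation is $v\,h(d/\sqrt v)$. We modify this quantity in three ways. We inflate the variance slightly, raise the weight when little variance remains, and add a barrier. For $v>0$, let
$$t=\frac v{v+\varepsilon},\qquad s=(1+2\varepsilon)v+\varepsilon\sqrt t,\qquad B=1+\frac{\varepsilon^4}{v^4}.$$
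Differentiating in $v$ gives
$$s'=1+2\varepsilon+\rho,\qquad\text{where }\rho=\frac{(1-t)^2}{2\sqrt t}.$$

**Definition 2 (Penalty).** Put $z=d/\sqrt s$ and $Z=10^4\varepsilon^{-\nu}/h(21)$. For $z>20$, let
$$g(d,v)=Z\,\chi(z)\,B\,s\,h(z),\qquad \chi(z)=1+\frac{(21-z)_+^4}{z-20}.$$
For $z\le20$, let $g=+\infty$.

For a clause $c$, define
$$d_c(x)=b_c-\langle a_c,x\rangle,\qquad v_c(x)=\delta_c+\sum_i r_{ci}(1-x_i^2),\qquad g_c=g(d_c,v_c).$$
For a narrow clause we use $g_c=g(d_c,\psi(v_c))$ instead. Here $\psi\le1$ is a fixed smooth nondecreasing function that is the identity on $[0,1/2]$ and is eventually constant. A subscript $c$ on any other function of $(d,v)$ means evaluation at the same arguments as $g_c$.

**Definition 3 (Objective).** The *load* of variable $i$ is $\ell_i=\sum_c r_{ci}g_c$. With $q=\ln(3n)$, let
$$\Psi(x)=\sum_i e^{q(\ell_i(x)-1)}+\sum_i(1-x_i^2).$$

Write $w_i=e^{q(\ell_i-1)}$ and $W_c=q\sum_iw_ir_{ci}$. Then
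$$\nabla\Psi=\sum_cW_c\nabla g_c-2x .$$
Thus $W_c$ is a dynamic clause weight, which is large when $c$ contains heavily loaded variables.

**Theorem 1 (Landscape).** For an admissible formula, $\Psi(x^0)\le2n$. Moreover, every $x\in[-1,1]^n$ with $\Psi(x)\le3n$ has the following properties.

1. Let $S$ be a nonempty set containing every $i$ with $1-x_i^2>1/n$. Then some unit vector $y$ supported on $S$ has $y^\top\nabla^2\Psi(x)y\le-1$.
2. If $1-x_i^2\le1/n$ for all $i$, then $\operatorname{sgn}(x)$ is a solution.
3. If $x$ is a local minimum of $\Psi$ on the cube, then $x$ is Boolean and is a solution.

In particular, every admissible formula is satisfiable.

The first lemma records the properties of $g$ that we need. Subscripts $d$ and $v$ denote partial derivatives.

**Lemma 1.** We have $g_v\ge0$ whenever $z>20$. If $z>21$, put $\theta=z/\sqrt s$ and $\gamma=g_{dd}$. Then:

- (a) The positive numbers $g$, $|g_d|/\theta$ and $\gamma/\theta^2$ agree up to a factor $1.02$.
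- (b) $\gamma(1+2\varepsilon+\rho/2)\le2g_v\le\gamma s'$.
- (c) $|g_{dv}|\le\gamma\theta s'$ and $g_{vv}\le\gamma(\theta s')^2$.

**Lemma 2.** $\Psi(x^0)\le2n$.

*Proof.* At $x^0$, the second argument of each penalty is at most $1+\varepsilon$. We have $s(1+\varepsilon)\le1+5\varepsilon\le3/2$, and $26/\sqrt{3/2}>21$. By monotonicity in $v$,
$$g_c(x^0)\le g(\lambda_c,1+\varepsilon)\le6Z\lambda_c^{-3}e^{-\lambda_c^2/(2+10\varepsilon)} .$$
Now (A3) gives $\ell_i(x^0)\le6\cdot10^4\kappa/h(21)\le1$ for every $i$. ∎

### 3.2 Local Landscape of the Objective

A multilinear Hessian has zero diagonal. Inflating the variance makes the diagonal strictly negative for clauses away from the barrier. We show that this gain exceeds the cost of holding the other clauses fixed.

Fix $x$ and $S$ as in Theorem 1(1), and let $\mu_c=\sum_{i\in S}r_{ci}$. The bound $\Psi(x)\le3n$ and the choice of $S$ give
$$\ell_i\le2,\qquad \sum_cg_c\mu_c=\sum_{i\in S}\ell_i\le2|S|,\qquad v_c\le\mu_c+2\delta_c. \tag{2}$$

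Every clause is of exactly one of the following types:

- **long:** it is narrow and $v_c\ge1/2$;
- **tight:** it is not long and $z_c\le21$;
- **regular:** it is neither of these and $\theta_cs_c'\delta_c\le\varepsilon/10$;
- **remote:** all remaining clauses.

Separately, a clause is *live* if $\mu_c\ge\delta_c$, and *spent* otherwise. By (2), live clauses have $v_c\le3\mu_c$, and spent clauses have $v_c\le3\delta_c$.

In the general setting put $\eta=\varepsilon$. In the dense setting all clauses share one value of $v$, and we put $\eta=\varepsilon+(1-t)^2/8$. In both cases $\varepsilon\le\eta\le1/4$.

**Lemma 3.** There are at most $\eta|S|/25$ long or tight clauses.

*Proof.* A long clause has $\mu_c\ge1/3$ and $\lambda_c=26$. By (A3), the number of long clauses is at most
$$3\sum_{i\in S}\ \sum_{c\text{ narrow}}r_{ci}\le3\cdot26^3e^{338}\kappa\varepsilon^3|S|\le\eta|S|/50 .$$

For a tight clause, $s\ge v$ gives
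$$g_c\ge10^4\varepsilon^{-\nu}\big(v_c+\varepsilon^4/v_c^3\big). \tag{3}$$
If it were spent, then $g_c\delta_c^2\ge g_cv_c^2/9\ge10^4\varepsilon^2/(27\delta)>2$. This contradicts $\ell_i\le2$ at a variable with $r_{ci}=\delta_c^2$. So it is live, and (3) gives
$$g_c\mu_c\ge\frac{10^4}{3}\varepsilon^{-\nu}\max(v_c,\varepsilon)^2\ge\frac{10^4\,\varepsilon^{2-\nu}}{12(1-t_c)^2}\ge\frac{100}{\eta}$$
in both settings. By (2), there are at most $\eta|S|/50$ tight clauses. ∎

**Lemma 4.** For each regular clause there is a positive semidefinite matrix $M_c$, with $(M_c)_{ii}\le(1+\varepsilon/2)r_{ci}$, such that for all $y$,
$$y^\top\nabla^2g_c\,y\le\gamma_c\,y^\top M_cy-\gamma_c(1+2\varepsilon+\rho_c/2)\sum_ir_{ci}y_i^2 .$$
Regular clauses also satisfy $(\partial_ig_c)^2\le2g_c\gamma_cr_{ci}$. For a remote clause, $\|\nabla g_c\|$ and the largest eigenvalue of $\nabla^2g_c$ are at most $(mn)^{-10}$.

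*Proof.* Put $\alpha=\langle a_c,y\rangle$ and $\beta=\sum_ir_{ci}x_iy_i$. The chain rule gives
$$y^\top\nabla^2g_c\,y=g_{dd}\alpha^2+4g_{dv}\alpha\beta+4g_{vv}\beta^2-2g_v\sum_ir_{ci}y_i^2. \tag{4}$$
By Lemma 1(c) and the AM–GM inequality, the first three terms sum to at most
$$\gamma\Big[(1+\varepsilon/4)\alpha^2+\frac{17}{\varepsilon}(\theta s'\beta)^2\Big].$$
Let $M_c$ be the matrix of the form in brackets. For a regular clause, its $i$th diagonal entry is at most $(1+\varepsilon/4+17\varepsilon/100)r_{ci}$. Lemma 1(b) bounds the last term of (4). Lemma 1(a,b) also gives
$$|\partial_ig_c|\le(|g_d|+\gamma s'\delta_c)\sqrt{r_{ci}}\le1.04\sqrt{g_c\gamma_cr_{ci}} .$$

Now let $c$ be remote. Since $v_c\ge\delta_c$, we have $t\ge\delta_c$. Hence $s'\le\delta_c^{-1/2}$ and $s\ge\varepsilon\sqrt{\delta_c}$. It follows that
$$z^2=\theta^2s\ge\frac{\varepsilon^3}{100\sqrt\delta}=\frac{\ln(mn)}{100\sqrt\kappa}.$$
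By (1), the numbers $Z,B,s,1/s,s',\theta$ are all $n^{O(1)}$, with an exponent independent of $\kappa$. So Lemma 1 and (4) bound both quantities by $n^{O(1)}e^{-z^2/2}$. This is at most $(mn)^{-10}$ for small $\kappa$. ∎

**Proof of Theorem 1.** Lemma 2 gives the initial bound. For part 1, put $u_c=\nabla g_c$. Then
$$y^\top\nabla^2\Psi\,y=\sum_cW_c\,y^\top\nabla^2g_c\,y+q^2\sum_iw_i\Big(\sum_cr_{ci}\langle u_c,y\rangle\Big)^2-2\|y\|^2. \tag{5}$$

*Long and tight clauses.* For each such clause, impose the two linear conditions
$$\langle a_c,y\rangle=0,\qquad\sum_ir_{ci}x_iy_i=0. \tag{6}$$
Then $\langle u_c,y\rangle=0$. Also $y^\top\nabla^2g_c\,y\le0$, because $g_c$ is nondecreasing in $v_c$. We may therefore drop these clauses from (5).

The middle term of (5) is now at most $3(T_{\rm live}+T_{\rm spent}+T_{\rm rem})$. The three summands denote that term with the inner sum restricted to live regular, spent regular and remote clauses, respectively.

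*Remote clauses.* We have $\sum_iw_i\le3n$ and $W_c\le3nq$. By Lemma 4, the remote clauses contribute at most $\|y\|^2/2$ in total, including $3T_{\rm rem}$.

*Spent regular clauses.* By Cauchy–Schwarz and $\ell_i\le2$,
$$3T_{\rm spent}\le6q\sum_{c\text{ spent regular}}W_c\frac{\langle u_c,y\rangle^2}{g_c}.$$
The term of clause $c$ is a positive semidefinite form whose $i$th diagonal entry is at most $12qW_c\gamma_cr_{ci}$.

Set $\tau_c=1+12q$ for spent clauses and $\tau_c=1$ for live clauses. We claim that every regular clause satisfies
$$1+2\varepsilon+\rho_c/2\ge(1+2\eta)\tau_c. \tag{7}$$
For live clauses this follows from $\rho\ge(1-t)^2/2$. For spent clauses, $t\le3\delta/\varepsilon\le1/2$. Hence $\rho\ge\sqrt{\varepsilon/(192\delta)}\ge40q$ by (A2), which suffices.

Let $\Lambda$ be the diagonal matrix indexed by $S$ with
$$\Lambda_{ii}=\frac14+\sum_{c\text{ regular}}\tau_cW_c\gamma_cr_{ci}.$$
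Combine the preceding estimates with Lemma 4 and (7). Every $y\in\mathbb R^S$ satisfying (6) obeys
$$y^\top\nabla^2\Psi\,y\le y^\top My+3T_{\rm live}-(1+2\eta)\,y^\top\Lambda y-\|y\|^2, \tag{8}$$
where $M$ is positive semidefinite and $M_{ii}\le(1+\varepsilon/2)\Lambda_{ii}$.

*Live regular clauses.* Write $y=\Lambda^{-1/2}\zeta$. With $c$ ranging over these clauses, define matrices $G$ and $\Gamma$ by
$$(G\zeta)_c=\sqrt{W_c/g_c}\,\langle u_c,y\rangle,\qquad \Gamma_{ic}=q\sqrt{w_i}\,r_{ci}\sqrt{g_c/W_c}.$$
Then $T_{\rm live}=\|\Gamma G\zeta\|^2$. Lemma 4 gives $\operatorname{tr}(G^\top G)\le2|S|$. Live clauses have $\delta_c^2\le\delta\mu_c$, so (2) gives
$$\|\Gamma\|_F^2\le q\sum_{c\text{ live}}g_c\delta_c^2\le2q\delta|S|.$$

*Choosing the direction.* At most $\varepsilon|S|/50$ eigenvalues of $G^\top G$ exceed $100/\varepsilon$. Let $U$ consist of the vectors $\zeta$ that are orthogonal to the corresponding eigenvectors and for which $y$ satisfies (6). By Lemma 3,
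$$\dim U\ge(1-\eta/10)|S|>0.$$
Take $\zeta$ to be a standard Gaussian vector in $U$. Then
$$\mathbb E\,y^\top My\le\operatorname{tr}(\Lambda^{-1}M)\le(1+\varepsilon/2)|S|,\qquad \mathbb E\,y^\top\Lambda y=\dim U .$$
The covariance of $G\zeta$ has operator norm at most $100/\varepsilon$. So, by (A2),
$$\mathbb E\,T_{\rm live}\le\frac{100}{\varepsilon}\|\Gamma\|_F^2\le\frac{\varepsilon|S|}{10}.$$
Since $(1+2\eta)(1-\eta/10)\ge1+1.8\eta$, the first three terms on the right of (8) have total expectation at most $(0.8\varepsilon-1.8\eta)|S|<0$. Some $y\ne0$ therefore makes their sum negative. Normalizing this $y$ proves part 1.

For part 2, rounding changes $\langle a_c,x\rangle$ by at most $\delta_c\sum_i(1-x_i^2)\le\delta_c$. Since $\Psi(x)$ is finite, $d_c>20\sqrt{s_c}\ge20\sqrt{\delta_c}>\delta_c$. So every clause remains satisfied.

For part 3, suppose that $x$ has fractional coordinates, and let $S$ be the set of them. By part 1, for small $\xi>0$ the points $x\pm\xi y$ lie in the cube, and their average value is less than $\Psi(x)$. So a local minimum is Boolean, and part 2 shows that it is a solution.

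Finally, $\Psi$ is continuous as a map into $[0,\infty]$, so it attains its minimum on the cube. The minimum is at most $2n$, and hence any minimizer is a solution. ∎

## 4 How Many Constraints?

We now take $x^0=0$ and give all clauses the same slack $\lambda\ge26$. Assume $\|a_c\|_2\le1$, so that no clause is narrow. Let $\varepsilon=\lambda^{-2}$, and let $\Delta\ge\max_i\sum_cr_{ci}$. Since $\lambda^2/(2+10\varepsilon)\ge\lambda^2/2-5/2$, the formula is admissible whenever
$$\Delta\,\lambda^{2\nu-3}e^{-\lambda^2/2}\le\frac{\kappa}{13}
\qquad\text{and}\qquad
\max_{c,i}r_{ci}\le\frac{\kappa^2}{\lambda^{24}\ln^4(mn)}. \tag{9}$$

We also use the normal approximation to the binomial tail [18, Chapter VII]. If $X$ is a sum of $k$ independent signs, then $\Pr[X>\lambda\sqrt k]/\bar\Phi(\lambda)\to1$ as $k\to\infty$, uniformly for $0\le\lambda\le k^{1/7}$.

**Theorem 2 (Local lemma for cardinality constraints).** There are absolute constants $p_0,c_0,C>0$ with the following property. Consider $m$ cardinality constraints on $n$ variables, each with at least $k\ge C\ln^{16}(mn)$ literals. Suppose that a uniform assignment violates each with probability at most $p\le p_0$. Then the formula is satisfiable in each of the following cases.

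1. Every variable occurs in at most $\dfrac{c_0k}{p\ln^2(1/p)}$ constraints.
2. Every constraint contains all $n$ variables, and $m\le\dfrac{c_0n}{p\ln(1/p)}$.

*Proof.* We may raise $p$ to $1/(mn)$ if it is smaller, because at that value both counting conditions hold automatically for large $C$.

Define $\lambda$ by $\bar\Phi(\lambda)=2p$, and take $p_0=\bar\Phi(26)/2$. Then $26\le\lambda\le\sqrt{2\ln(1/p)}\le\sqrt{2\ln(mn)}$. Scale each $a_c$ to unit length. By the normal approximation, $\Pr[\langle a_c,x\rangle>\lambda]>p$, so $b_c>\lambda$. Tighten each $b_c$ to $\lambda$.

Since $r_{ci}\le1/k$, the second condition in (9) holds for large $C$. Since $e^{-\lambda^2/2}\le3\lambda\bar\Phi(\lambda)=6\lambda p$, the first holds once $\Delta\,p\ln^{\nu-1}(1/p)$ is at most a small constant. In case 1, use the general setting with $\Delta=D/k$, where $D$ is the largest number of occurrences. In case 2, use the dense setting with $\Delta=m/n$. ∎

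For a matrix $A$, write $\operatorname{disc}(A)=\min_{x\in\{\pm1\}^n}\|Ax\|_\infty$.

**Theorem 3 (Sharp discrepancy bounds).** There are absolute constants $C,C'$ such that the following hold for every real $m\times n$ matrix $A$.

1. Suppose that the entries lie in $[-1,1]$, $m\ge3n$ and $n\ge C'\ln^{16}m$. Then
$$\operatorname{disc}(A)^2\le n\big(2\ln(m/n)+\ln\ln(m/n)+C\big).$$
2. Suppose that the rows have Euclidean norm at most $1$ and the columns have squared norm at most $\Delta$, where $3\le\Delta\le m$. Suppose also that all entries are at most $1/(C'\ln^8(mn))$ in absolute value. Then
$$\operatorname{disc}(A)^2\le2\ln\Delta+3\ln\ln\Delta+C .$$

*Proof.* Use two clauses per row, one for each sign. In case 1, divide $A$ by $\sqrt n$, put $\Delta=m/n$ and use the dense setting. In case 2, use the general setting.

Let $L=\ln\Delta\ge1$ and $\lambda^2=2L+(2\nu-3)\ln L+C$. Then
$$2\Delta\lambda^{2\nu-3}e^{-\lambda^2/2}\le2(5+C)^{3/2}e^{-C/2}\le\kappa/13$$
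for large $C$. Since $\lambda^2\le(5+C)\ln m$, the entry condition in (9) holds for large $C'$. ∎

When $n<C'\ln^{16}m$, we have $\ln(m/n)\sim\ln m$ as $m\to\infty$, and random signs already give the leading constant $\sqrt2$. Thus every matrix with entries in $[-1,1]$ has discrepancy at most $(1+o(1))\sqrt{2n\ln(m/n)}$ as $m/n\to\infty$.

The standard first-moment argument shows that little room remains.

**Proposition 1.** Suppose that a cardinality constraint on $k$ literals has violation probability $p>0$. Then some formula of $\lfloor k\ln2/p\rfloor+1$ such constraints on $k$ variables is unsatisfiable. Moreover, in the range of Theorem 3(1), some sign matrix satisfies
$$\operatorname{disc}(A)^2\ge n\big(2\ln(m/n)-\ln\ln(m/n)-O(1)\big).$$

*Proof.* Choose the signs of the literals independently. With $D>k\ln2/p$ constraints, the expected number of solutions is $2^k(1-p)^D<1$.

For the second claim, we may assume that $m/n$ is large. Define $\lambda$ by $\bar\Phi(\lambda)=2n/m$. The constraint $\langle a,x\rangle\le\lambda\sqrt n$ has violation probability at least $n/m$, so the same count applies. Finally, $\lambda^2=2\ln(m/n)-\ln\ln(m/n)+O(1)$. ∎

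Narrow clauses cover the opposite regime, where the slack is far below one standard deviation. With $\varepsilon=1/10$ and all $\lambda_c=26$, condition (A3) asks only for small column norms. Theorem 1 then gives discrepancy $O(\sqrt D)$ for set systems of degree $D\ge C\ln^4(mn)$. That bound is due to [14], in a wider range. Here it follows from the same objective.

## 5 A Gradient Descent-Based Algorithm

We remove the box constraints by writing $x_i=\sin\vartheta_i$. Fix a smooth nondecreasing function $\omega$ that is the identity on $[0,3]$ and constant on $[4,\infty]$. Define
$$f(\vartheta)=n\,\omega\big(\Psi(\sin\vartheta)/n\big).$$

> **Algorithm 1.**
> **Input:** an admissible formula, $x^0$, $\varepsilon$, and a failure probability $\pi_0$.
> 1. Set $\vartheta^0=\arcsin x^0$.
> 2. Run the perturbed gradient descent of Jin et al. [17] on $f$, starting from $\vartheta^0$.
> 3. Return $\operatorname{sgn}(\sin\vartheta)$, where $\vartheta$ is its output.

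The method in line 2 takes ordinary gradient steps and adds a small random perturbation when the gradient is small. We use its guarantee in the following form [17, Theorem 3].

Suppose that $f\ge0$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and let $0<\xi\le L_1^2/L_2$. With probability at least $1-\pi_0$, the method returns a point with
$$\|\nabla f\|\le\xi,\qquad\lambda_{\min}(\nabla^2f)\ge-\sqrt{L_2\xi}.$$
The number of steps is polynomial in $L_1$, $f(\vartheta^0)$, $1/\xi$ and $\ln(n/\pi_0)$. A perturbation is retained only if it leads to a decrease, so the output has value at most $f(\vartheta^0)$.

**Theorem 4 (Convergence to a solution).** On every admissible formula, Algorithm 1 returns a solution with probability at least $1-\pi_0$, after $\operatorname{poly}(m,n,\ln(1/\pi_0))$ evaluations of $f$ and $\nabla f$. In particular, it finds the assignments in Theorems 2 and 3.

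*Proof.* On $\{\Psi\le4n\}$ every load is at most $3$, so $g_c\le3n^2$ by (1). The barrier then forces $z_c-20\ge n^{-O(1)}$. Also $1/n\le v_c\le n$ and $d_c\le4n$. Since $\chi$ is $C^3$, the chain rule bounds all derivatives of $\Psi$ up to order three by $(mn)^{O(1)}$ on this set. Outside it, $f$ is constant. Hence $f$ is $C^3$, and we may take $1\le L_1,L_2\le(mn)^{O(1)}$.

Take $\xi=1/(5L_2n^2)$. The output satisfies $f(\vartheta)\le2n$, so $f=\Psi\circ\sin$ near $\vartheta$. Put $x=\sin\vartheta$, and suppose that $S=\{i:\cos^2\vartheta_i>1/n\}$ is nonempty.

Let $y$ be given by Theorem 1(1). Put $\tilde y_i=y_i/\cos\vartheta_i$ on $S$, and $\tilde y_i=0$ elsewhere. Then $\|\tilde y\|^2\le n$, and
$$\tilde y^\top\nabla^2f\,\tilde y=y^\top\nabla^2\Psi\,y-\sum_{i\in S}\tilde y_i^2\tan\vartheta_i\,\partial_if\le-1+n^{3/2}\xi\le-\tfrac12 .$$
Thus $\lambda_{\min}(\nabla^2f)\le-1/(2n)<-\sqrt{L_2\xi}$, a contradiction. So $S$ is empty, and Theorem 1(2) applies. ∎

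## 6 Conclusion and Future Directions

With suitable dynamic weights, continuous local search solves every system of long cardinality constraints up to a density within $O(\ln^2(1/p))$ of the point where unsatisfiable systems exist. The guarantee concerns the Gaussian surrogate $\Psi$. Example 1 shows that the corresponding landscape statement is false for the unweighted Fourier objective. Our constants are far from practical, and we make no empirical claim.

Three questions remain open.

- **Short clauses.** Our proof needs polylogarithmic clause length. We conjecture that Theorem 2(1) holds for every $k$. For CNF clauses, $p=2^{-k}$, and its bound becomes $\Theta(2^k/k)$, which is the true order [7]. The conjecture would place that threshold and Spencer's theorem in a single statement.
- **The logarithmic gap.** We do not know whether sparse formulas allow the single logarithm of Theorem 2(2), or whether satisfiability alone requires any logarithm.
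- **Parity constraints.** Our penalties use a slack and a variance, and XOR clauses have no slack. A comparable guarantee for CARD-XOR formulas needs a different idea.

## Appendix

### Proof of Lemma 1

We first prove (a)–(c) for $g^*=ZBs\,h(z)$ in the range $z\ge20$. In this proof $\gamma=g^*_{dd}$.

*Derivatives in $d$.* For $j=0,1,2$,
$$|h^{(j)}(z)|=2\varphi(z)\int_0^\infty\frac{u^{2-j}}{(2-j)!}\,e^{-zu-u^2/2}\,du .$$
Also $h'''=-2\varphi$ and $h''''=2z\varphi$. Using $1-u^2/2\le e^{-u^2/2}\le1$, we obtain
$$1-\frac6{z^2}\le\frac{|h^{(j)}(z)|}{2z^{j-3}\varphi(z)}\le1\qquad(0\le j\le4).$$
Hence the five numbers $|\partial_d^jg^*|/\theta^j$ agree up to a factor $1.02$. Since $h''=2\bar\Phi>0$, this proves (a).

*The variance schedule.* From $\varepsilon t=v(1-t)$ we get
$$s\sqrt t\le v(1.2\sqrt t+1-t)\le2v,$$
and so $\rho/s\ge(1-t)^2/(4v)$. Since $1-t\ge\frac12\min(1,\varepsilon/v)$,
$$0\le-\frac{B'}B=\frac4v\cdot\frac{\varepsilon^4}{v^4+\varepsilon^4}\le\frac{16(1-t)^2}v\le\frac{64\rho}s. \tag{10}$$
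We also have $B''/B\le20/v^2$, and $s''\le0$ because $\rho$ is decreasing.

Next, $s/v=1+2\varepsilon+(1-t)/\sqrt t$. The last term is at most $4\rho$ if $t\le1/2$, and at most $1$ otherwise. Therefore
$$\frac1v\le\frac{4s'}s,\qquad\text{while}\qquad\frac1s=\frac{\theta^2}{z^2}\le\frac{\theta^2}{400}. \tag{11}$$

*Derivatives in $v$.* The function $s\,h(d/\sqrt s)=\mathbb E(\sqrt sN-d)_+^2$ satisfies the heat equation $\partial_s=\frac12\partial_d^2$. Thus
$$2g_v^*=s'\gamma+2\frac{B'}Bg^* .$$
By (a), (10) and (11), the second term lies between $-\rho\gamma/2$ and $0$. This proves (b).

Differentiating once more gives
$$|g^*_{dv}|\le\frac{s'}2|\partial_d^3g^*|+\frac{64\rho}s|g_d^*|\le(0.51+0.17)\,\gamma\theta s' .$$
Likewise,
$$g^*_{vv}=\frac{s'^2}4\partial_d^4g^*+\frac{s''}2\gamma+s'\frac{B'}B\gamma+\frac{B''}Bg^* .$$
The two middle terms are nonpositive. By (11), the other two sum to at most $(0.255+0.003)\,\gamma(\theta s')^2$. This proves (c).

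Finally, $g=\chi(z)g^*$, and $\chi=1$ for $z\ge21$, so (a)–(c) hold for $g$ when $z>21$. For all $z>20$, the function $\chi$ is nonincreasing in $z$, and $z$ is decreasing in $v$. Both factors of $g$ are therefore nondecreasing in $v$, which gives $g_v\ge0$. ∎
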